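# $n+1$ Polynomial Feedback Controllers Cover the Backwards Reachable Set of a Control-Affine System up to Any Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many smooth feedback controllers a controller library needs in the worst case. Consider a smooth control-affine system with $n$ states, a compact convex input set, compact bounding and target sets, and a finite horizon. For every $\eta>0$ we construct $n+1$ polynomial feedback laws that respect the input constraint. Each state that some open loop input steers to the target with clearance $\eta$ is steered there by one of these laws, chosen at time zero and never switched. The number $n+1$ cannot be lowered in any dimension. With $2n$ laws, the degree and the inverse of the tolerated noise level are polynomial in $n$, $1/\eta$, bounds on the data, and the sensitivity $e^{LT}$, where $L$ is the Lipschitz constant of the dynamics and $T$ is the horizon. For polynomial dynamics and box inputs, the laws can be extracted with high probability from independent sums-of-squares programs of sufficiently high order. For autonomous systems with free final time, $n+1$ time-invariant polynomial laws cover any compact set of states that can be steered with positive clearance.

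## I. Introduction

A robot with weak actuators in a cluttered workspace can rarely be operated by a single smooth feedback law. Wherever it must choose between passing to the left and to the right of an obstacle, continuity forces some initial states to do neither. Obstructions of this kind persist even without obstacles [1], [2]. Feedback motion planners therefore store a *library* of controllers, each responsible for its own backwards reachable set (BRS) [3]–[5]. Libraries built from local controllers can be very large.

Majumdar, Vasudevan, Tobenkin and Tedrake [6], building on Henrion and Korda [7], proposed designing nonlinear controllers with the largest possible BRS by convex optimization. They suggested that this could shrink a library substantially, perhaps to one law. How small a library can actually be was left unanswered. Convergence of the volume of a single BRS would not answer this, since it does not bound the number of controllers needed for the remaining states.

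### A. Our Contributions

We show that the worst-case answer is $n+1$, whatever the obstacles, the horizon or the degree of underactuation. Throughout, the system is smooth and control-affine, the input set is compact and convex, and the states to be covered can be steered with positive clearance.

First, in Section III, we cover all states that can be steered with clearance $\eta$ on a fixed horizon by any number $N\ge n+1$ of polynomial laws (Theorem 1). Let $\Gamma$ bound $n$, $1/\eta$, the data and $e^{LT}$. The degree of the laws and the inverse of their noise margin are at most $\Gamma^{O(N/(N-n))}$. A $d$-dimensional set of initial states needs only $d+1$ laws.

Second, in Section IV, we treat autonomous systems with free final time. We cover compact sets by $n+1$ time-invariant polynomial laws, without a degree bound (Theorem 2).

Third, in Section V, we obtain the fixed-horizon library from semidefinite programs (SDPs) when the dynamics are polynomial and the input set is a box (Theorem 3).

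Finally, Section VI shows that $n$ laws do not suffice in either setting (Theorem 4). It also shows that no bound in terms of $n$ holds for saturated affine laws.

### B. Relationship to Topological and Value Function Techniques

The closest earlier results are topological. A connected $n$-manifold is covered by $n+1$ open cells [8], and Farber [9] bounds the number of continuous open loop planning rules in terms of dimension. These results involve no drift, underactuation or input limits. Farber's argument also merges rules defined on disjoint sets. Feedback laws cannot be merged in this way, because trajectories from disjoint sets may meet and request different inputs (Section VI-B). We know of no earlier bound in terms of $n$ alone for general constrained systems.

Discontinuous and hybrid feedbacks [10]–[12] avoid the obstructions by switching along the trajectory. Kunisch and Vásquez-Varas [13] construct smooth, nearly optimal laws from semiconcave value functions, with errors measured in $L^p$ over initial states. Our laws do not switch, and the guarantee holds at every state.

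Several tools are borrowed. Making a minimizer unique by random weights is the isolation idea of [14], and Lemma 2 uses the exponential shift argument of [15], [16]. Minima of quadratics, and the persistence of regularity along optimal trajectories, are familiar from the theory of semiconcave value functions [17]. Section IV starts from the patchy feedbacks of Ancona and Bressan [11]. The main new step is to reduce all nonsmoothness of a value function to a finite choice, and to show that the lead of the best choice survives in closed loop.

## II. Problem Formulation

### A. Notation

Vectors carry the Euclidean norm and matrices the operator norm. We write $B(x,r)$ for a closed ball and $\Pi_U$ for the nearest-point projection onto a convex set $U$. For a closed set $S$, let $S^\eta=\{x : B(x,\eta)\subset S\}$.

### B. Problem Statement

Consider the system
$$\dot x=F(t,x,u):=f(t,x)+g(t,x)u,\qquad x\in\mathbb R^n,\ u\in U, \tag{1}$$
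where $f,g$ are $C^\infty$ and $U\subset\mathbb R^m$ is compact and convex. The bounding set $X$ and the target set $X_T\subset X$ are compact. We rescale time so that $T=1$. A trajectory on $[t,1]$ *succeeds* if it stays in $X$ and ends in $X_T$.

The BRS with clearance $\eta$, denoted $\mathcal X_\eta$, consists of the initial states from which some measurable input gives
$$x(t)\in X^\eta\ \text{ for all } t\in[0,1],\qquad x(1)\in X_T^\eta .$$
Thus $\mathcal X_0$ contains the BRS of every controller.

A law $u(t,x)$ *steers $x_0$ with margin $\rho$* if every solution of
$$\dot x=F\big(t,x,u(t,x+\nu(t))\big)+\omega(t),\qquad |x(0)-x_0|,\ |\nu(t)|,\ |\omega(t)|\le\rho, \tag{2}$$
uses only inputs in $U$ and succeeds. The measurement error $\nu$ and the disturbance $\omega$ are arbitrary measurable functions within these bounds. We seek a small family of laws such that each point of $\mathcal X_\eta$ is steered by one of them.

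We measure the size of the problem by one number.

**Assumption 1.** *The integer $\Gamma\ge100$ satisfies $n\le\Gamma$, $1/\eta\le\Gamma$ and $X\subset B(0,\Gamma)$. On $[0,1]\times\mathbb R^n\times U$ we have*
$$|u|,\ |F|,\ \|g\|\le\Gamma,\qquad \|D_xF\|\le\log\Gamma .$$
*The matrix $g$ is $\Gamma$-Lipschitz in $t$ and in $x$, and $D_xF$ is $\Gamma$-Lipschitz in $x$.*

**Remark 1.** Every smooth system satisfies Assumption 1 for some $\Gamma$ after $f$ and $g$ are multiplied by a cutoff equal to one near $X$. This does not affect trajectories in $X$. The bound on $D_xF$ says that $\Gamma\ge e^{LT}$. If the target has no interior, we may replace $X$ and $X_T$ by their $\eta$-neighborhoods. Theorem 1 then covers all of the original set $\mathcal X_0$, with tolerance $\eta$.

## III. Libraries via Randomly Perturbed Costs

In this section we construct a random law that fails near any given state with small probability. We then show that $n+1$ independent copies have no common failure. Decreasing $\eta$ enlarges $\mathcal X_\eta$, so we take $\eta=1/\Gamma$. We assume that $\mathcal X_\eta$ is nonempty.

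### A. The Perturbed Problem

Set
$$J=\Gamma^{11},\qquad A=\Gamma^{12},\qquad \Lambda=\Gamma^{26},\qquad t_j=j/J .$$
Let $I_1=[0,t_1]$ and $I_j=(t_{j-1},t_j]$ for $2\le j\le J$. Define penalties
$$\varphi_j(x)=\ell_j\operatorname{dist}(x,X^\eta)\quad(1\le j<J),\qquad \varphi_J(x)=\ell_J\operatorname{dist}(x,X_T^\eta),$$
with $\ell_j=\Gamma^{-5}$ for $j<J$ and $\ell_J=\Gamma^6$. Then $\sum_j\ell_j\le2\Gamma^6$.

Let $Q=[-3\Gamma,3\Gamma]^n$ and $Q_+=[-4\Gamma,4\Gamma]^n$. Trajectories starting in $Q$ remain in $Q_+$. The grid $\mathcal C=Q_+\cap\Gamma^{-18}\mathbb Z^n$ has at most $\Gamma^{20n}$ points, and every point of $Q_+$ is within $\Gamma^{-17}$ of it.

Draw independent exponential variables $Z_{j,c}$ of mean one, for $1\le j\le J$ and $c\in\mathcal C$. Condition on the event that all of them are at most $\Gamma^3$. This event has probability at least $1-J|\mathcal C|e^{-\Gamma^3}\ge1/2$. Put
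$$\zeta_{j,c}=\Gamma^{-25}(\Gamma^3-Z_{j,c})\in[0,\Gamma^{-22}],\qquad q_{j,c}(x)=\tfrac A2|x-c|^2+\varphi_j(c)+\zeta_{j,c}\ge0 .$$

For $t\in I_j$, a *plan* is a sequence of waypoints $\pi=(c_j,\dots,c_J)$ in $\mathcal C$. Its value is
$$V_\pi(t,x)=\min_{u(\cdot)}\ \frac12\int_t^1|u|^2\,ds+\sum_{i=j}^Jq_{i,c_i}(x(t_i)), \tag{3}$$
where $x(\cdot)$ solves (1) from $x(t)=x$, with no state constraint. The minimum is attained because the dynamics are affine in $u$ and $U$ is compact and convex. Each $V_\pi$ satisfies the dynamic programming principle and extends to a locally Lipschitz function on $\bar I_j\times\mathbb R^n$. Define
$$V=\min_\pi V_\pi,\qquad W=\min(V,\Gamma^2).$$
The *gap* $\Delta(t,x)\ge0$ is the value of the second best plan minus that of the best.

**Lemma 1.**

*(a) If $x\in Q_+$ and $c$ minimizes $q_{j,c}(x)$, then $A|x-c|\le4\ell_j$.*

*(b) $V(0,x)\le\Gamma^2/2+3$ for $x\in\mathcal X_\eta$.*

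*(c) If $V(t,x)\le\Gamma^2$, every optimal trajectory from $(t,x)$ succeeds. In particular $x\in X$, and $x\in X_T$ if $t=1$.*

*(d) Each $V_\pi(t,\cdot)$ is $\Lambda$-Lipschitz on $Q$. On each $I_j\times\mathbb R^n$, the function $W$ is $\Gamma^{28}$-Lipschitz in $t$ and in $x$.*

*Proof.* For all $x$ and $c$,
$$q_{j,c}(x)-\varphi_j(x)\ge\tfrac A2|x-c|^2-\ell_j|x-c|\ge-\ell_j^2/(2A). \tag{4}$$
We have $\Gamma^{-17}\le\ell_j/A$ and $\Gamma^{-22}\le\ell_j^2/A$. Choosing the nearest grid point therefore gives
$$\min_cq_{j,c}(x)-\varphi_j(x)\le5\ell_j^2/(2A),\qquad x\in Q_+ . \tag{5}$$
For a minimizing $c$, the number $y=A|x-c|/\ell_j$ satisfies $y^2/2-y\le5/2$. This proves (a). Since $\sum_j5\ell_j^2/(2A)\le3$, applying (5) along a trajectory with clearance $\eta$ proves (b).

By (4), a trajectory of cost at most $\Gamma^2$ has $\sum_i\varphi_i(x(t_i))\le\Gamma^2+3$. If $x(1)\notin X_T$, the last term alone is at least $\Gamma^5$. If $x(s)\notin X$, the trajectory stays at distance at least $\eta/2$ from $X^\eta$ on $[s,s+1/(2\Gamma^2)]\cap[0,1]$. Either this interval contains $1$, and the last term is at least $\Gamma^5/2$, or it contains at least $J/(4\Gamma^2)$ sample times, which contribute at least $\Gamma^3/8$. Each case is a contradiction, so (c) holds.

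Under a common input, the distance between two trajectories grows by a factor of at most $\Gamma$. Each $q_{i,c}$ is $\Gamma^{14}$-Lipschitz on $Q_+$. Hence $V_\pi(t,\cdot)$ has Lipschitz constant at most $\Gamma J\Gamma^{14}=\Lambda$ on $Q$. By (c), $W=\Gamma^2$ outside $X$, so $W(t,\cdot)$ is globally $\Lambda$-Lipschitz. For $t<t'$ in $I_j$, dynamic programming gives
$$|W(t,x)-W(t',x)|\le(\Gamma^2/2+\Gamma\Lambda)(t'-t).$$
This proves (d). ∎

### B. Isolating a Plan

Although there are $|\mathcal C|^J$ plans, the best one usually leads by an inverse polynomial amount.

**Lemma 2.** *For each fixed $x$ and $s>0$, $\ \mathbb P(\Delta(0,x)\le s)\le2\Gamma^{36}s$.*

*Proof.* We work without the conditioning, which at most doubles the probability.

First consider fixed numbers $d_c$ and independent exponential variables $Z_c$. The index $c$ is the unique minimizer of $d_c-Z_c$ exactly when $Z_c$ exceeds a threshold $m_c$ determined by the other variables. It leads by more than $s$ exactly when $Z_c>m_c+s$. Now
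$$\mathbb P(Z_c>m_c+s)\ge e^{-s}\,\mathbb P(Z_c>m_c),$$
and the probabilities on the right sum to one over $c$. So the two smallest values differ by at most $s$ with probability at most $1-e^{-s}\le s$.

Fix $j$ and all $Z_{i,c}$ with $i\ne j$. The best value among plans with $c_j=c$ equals $\zeta_{j,c}$ plus a fixed number. The two smallest of these values are therefore within $s$ with probability at most $\Gamma^{25}s$. If $\Delta(0,x)\le s$, this event occurs at any $j$ where the two best plans differ. Summing over the $J$ values of $j$ completes the proof. ∎

Next we show that ties between plans are the only source of nonsmoothness. The waypoints are so frequent that their quadratic costs dominate the curvature of the dynamics.

**Lemma 3.** *Let $t\in I_j$ and $x\in Q$. Let $\pi$ be a best plan at $(t,x)$, with optimal input $\bar u$. There is $p\in\mathbb R^n$ such that*
$$0\le V_\pi(t,x+e)-V_\pi(t,x)-p\cdot e\le\Lambda|e|^2\qquad\text{for all } e\in\mathbb R^n. \tag{6}$$
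*If $t<t_j$, then $\bar u$ has a representative that is continuous on $[t,t_j]$, with $\bar u(t)=\Pi_U(-g(t,x)^\top p)$.*

*Proof.* Let $\xi$ be the optimal trajectory, and let $\Phi$ be the transition matrix of $D_xF(s,\xi(s),\bar u(s))$. Define
$$p(s)=\sum_{i\ge j:\ t_i\ge s}\Phi(t_i,s)^\top A\,(\xi(t_i)-c_i).$$
Since $\pi$ is a best plan, each $c_i$ minimizes $q_{i,c}(\xi(t_i))$. Lemma 1(a) and $\|\Phi\|\le\Gamma$ give $|p(s)|\le8\Gamma^7$.

Let $\xi+e(\cdot)$ be any other trajectory on $[t,1]$, with admissible input $\bar u+h$. Then $\dot e=D_xF\,e+gh+R$, where the coefficients are evaluated along $(\xi,\bar u)$ and
$$|R|\le\tfrac\Gamma2|e|^2+\Gamma|e||h|.$$
By variation of constants, its cost in (3) exceeds $V_\pi(t,x)$ by exactly
$$p(t)\cdot e(t)+\int(\bar u+g^\top p)\cdot h+\frac12\int|h|^2+\frac A2\sum_i|e(t_i)|^2+\int p\cdot R. \tag{7}$$
Take $e(t)=0$ and scale $h$ to zero. Optimality shows that the second term is nonnegative for every admissible $h$. Equivalently, $\bar u=\Pi_U(-g^\top p)$ almost everywhere. This proves the last assertion with $p=p(t)$.

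By Young's inequality,
$$|p\cdot R|\le4\Gamma^8|e|^2+8\Gamma^8|e||h|\le\tfrac14|h|^2+\Gamma^{17}|e|^2 .$$
Extend $h$ by zero before time $t$. Gronwall's inequality, applied backwards from $t_i$, gives
$$|e(s)|\le\Gamma|e(t_i)|+\Gamma^2\int_{I_i}|h|,\qquad s\in I_i\cap[t,1].$$
Squaring, integrating and using $|I_i|=\Gamma^{-11}$, we obtain
$$\Gamma^{17}\int|e|^2\le2\Gamma^8\sum_i|e(t_i)|^2+\frac2\Gamma\int|h|^2 .$$
The last three terms of (7) therefore have a nonnegative sum, which proves the lower bound in (6).

For the upper bound take $h=0$, so that $|e(s)|\le\Gamma|e(t)|$. The last three terms then sum to at most $(AJ\Gamma^2/2+4\Gamma^{10})|e(t)|^2\le\Lambda|e(t)|^2$. ∎

### C. Closing the Loop

Fix $\varepsilon\in(0,1)$ and set $\delta=\varepsilon\Gamma^{-37}$ and $r=\varepsilon\Gamma^{-93}$. Let $\nabla_rW$ be the vector of forward difference quotients of $W$ in the $n$ state coordinates, with step $r$. Define
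$$\hat u(t,x)=\Pi_U\big(-g(t,x)^\top\nabla_rW(t,x)\big). \tag{8}$$
A direct Gronwall estimate for this law would amplify errors exponentially in its gain. We avoid this loss by following the gap along the trajectory.

**Lemma 4.** *Let $x:[0,1]\to B(0,3\Gamma-1)$ be Lipschitz. Suppose that $V(0,x(0))\le\Gamma^2-2$, that $\Delta(0,x(0))\ge4\delta$, and that*
$$\int_0^1\big|\dot x-F(t,x,\hat u(t,x))\big|\,dt\le\frac{\delta}{2\Lambda}. \tag{9}$$
*Then $x(\cdot)$ stays in $X$ and ends in $X_T$.*

*Proof.* Let $(c_1,\dots,c_J)$ be the best plan at $(0,x(0))$, and let $\pi^j=(c_j,\dots,c_J)$. For $t\in I_j$ put
$$a(t)=V_{\pi^j}(t,x(t)),\qquad b(t)=\min_{\pi\ne\pi^j}V_\pi(t,x(t)).$$
Both functions are Lipschitz on each $I_j$. Call $t$ *good* if $a(t)\le\Gamma^2-1$ and $b(t)-a(t)\ge\delta$.

Let $t$ be a good interior point of $I_j$ at which $x$, $a$ and $b$ are differentiable. Let $\xi,\bar u,p$ be as in Lemma 3 at $(t,x(t))$. Since $2\Lambda r\le\delta$, Lemma 1(d) shows that $W(t,\cdot)=V_{\pi^j}(t,\cdot)$ on $B(x(t),r)$. By (6), $|\nabla_rW-p|\le\Gamma\Lambda r$, and hence $|\hat u(t,x(t))-\bar u(t)|\le\Gamma^2\Lambda r$. It follows that
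$$\gamma(t):=|\dot x-F(t,x,\bar u(t))|\le|\dot x-F(t,x,\hat u(t,x))|+\Gamma^3\Lambda r. \tag{10}$$

By dynamic programming, along $\xi$ on $[t,t+s]$ the value of $\pi^j$ decreases by exactly $\frac12\int_t^{t+s}|\bar u|^2$. The value of any other plan decreases by at most this amount. Since $|x(t+s)-\xi(t+s)|=s\gamma(t)+o(s)$, we obtain
$$\dot a\le\Lambda\gamma,\qquad \dot b-\dot a\ge-2\Lambda\gamma .$$

At a sample time $t_j<1$,
$$a(t_j)=q_{j,c_j}(x(t_j))+a(t_j+),\qquad b(t_j)\le q_{j,c_j}(x(t_j))+b(t_j+).$$
Thus $a$ cannot jump up and $b-a$ cannot jump down.

On any initial interval of good times, (9) and (10) give $\Lambda\int\gamma\le\delta/2+\Gamma^3\Lambda^2r\le\delta$. Therefore $a\le\Gamma^2-2+\delta$ and $b-a\ge2\delta$ at the end of that interval, and also in the limit from the right. These bounds are strictly stronger than goodness, so every time is good. Hence $V(t,x(t))\le\Gamma^2$ throughout, and Lemma 1(c) applies. ∎

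We make the law polynomial with the Kantorovich operator of order $D=\lceil\Gamma^{382}\varepsilon^{-4}\rceil$. For $s\in[0,1]$, let $Y_s=(S+S')/(D+1)$, where $S$ is binomial with parameters $(D,s)$ and $S'$ is independent and uniform on $[0,1]$. Then $\mathbb E|Y_s-s|^2\le1/D$.

Apply this independently to each coordinate of $[0,1]\times Q$, after affine rescaling. This gives a random point $(Y_t,Y_x)$. Averaging over this point only, define
$$u(t,x)=\mathbb E\,\hat u(Y_t,Y_x). \tag{11}$$
The law $u$ is a polynomial of total degree at most $(n+1)D\le\Gamma^{384}\varepsilon^{-4}$. It maps $[0,1]\times Q$ into $U$ because $U$ is convex.

**Proposition 1.** *Let $x_0\in\mathcal X_\eta$. With probability at least $1-\varepsilon$, the law (11) steers every point of $B(x_0,\varepsilon\Gamma^{-64})$ with margin $\rho=\varepsilon^2\Gamma^{-188}$. On the same event, so does every polynomial law that maps $[0,1]\times Q$ into $U$ and is uniformly within $\varepsilon\Gamma^{-65}$ of $u$ there.*

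*Proof.* By Lemma 1(d), on each $I_j\times\mathbb R^n$ the law $\hat u$ is Lipschitz in $t$ and in $x$ with constant $G=\Gamma^{30}/r=\Gamma^{123}/\varepsilon$. Also
$$\mathbb E|Y_t-t|+\mathbb E|Y_x-x|\le2\Gamma^2/\sqrt D .$$
Suppose $t\in I_j$ is at distance $s$ from the nearer endpoint of $I_j$. By Chebyshev's inequality, $Y_t\notin I_j$ with probability at most $\min(1,1/(Ds^2))$. This bound integrates to at most $4J/\sqrt D$ over $t\in[0,1]$. Since $U$ has diameter at most $2\Gamma$,
$$\int_0^1\sup_{x\in Q}|u-\hat u|\,dt\le\frac{2G\Gamma^2+8\Gamma J}{\sqrt D}\le\varepsilon\Gamma^{-65}.$$

By Lemma 2, $\Delta(0,x_0)>6\delta$ with probability at least $1-\varepsilon$. On this event, consider a solution of (2) for any law and initial point in the statement. It has $|x(0)-x_0|\le\varepsilon\Gamma^{-63}=\delta/\Lambda$. Lemma 1(b) and (d) give $\Delta(0,x(0))\ge4\delta$ and $V(0,x(0))\le\Gamma^2-2$.

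While the measured state lies in $Q$, the input lies in $U$ and the speed is at most $\Gamma+1$. Hence $|x(t)|\le2\Gamma+2$, and the measured state never leaves $Q$. The integral in (9) is at most
$$2\varepsilon\Gamma^{-64}+(\Gamma G+1)\rho\le4\varepsilon\Gamma^{-64}\le\delta/(2\Lambda).$$
Lemma 4 completes the proof. ∎

### D. Covering the BRS

The radius in Proposition 1 is linear in the failure probability $\varepsilon$. This is what produces the sharp count.

For an integer $d\ge0$, call a set $K$ *$d$-dimensional* if, for each $s\in(0,1]$, it is covered by at most $(\Gamma^2/s)^d$ balls of radius $s$ centered in $K$. The usual volume estimate shows that every subset of $X$ satisfies this with $d=n$.

**Theorem 1.** *Under Assumption 1, let $K\subset\mathcal X_\eta$ be $d$-dimensional and let $N>d$. There are $N$ polynomial laws, with values in $U$ on $[0,1]\times Q$ and of degree at most $\Gamma^{700N/(N-d)}$, such that every point of $K$ is steered by at least one of them with margin $\Gamma^{-700N/(N-d)}$.*

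*In particular, $n+1$ laws cover all of $\mathcal X_\eta$. With $2n$ laws, the degree and the inverse margin are bounded by an absolute power of $\Gamma$.*

*Proof.* Take $\varepsilon=\Gamma^{-66N/(N-d)}$ and draw $N$ independent copies of (11). Cover $K$ by at most $(\Gamma^{66}/\varepsilon)^d$ balls of radius $\varepsilon\Gamma^{-64}$ centered in $K$. For a given ball, the event of Proposition 1 fails for all $N$ laws with probability at most $\varepsilon^N$. The probability that this happens for some ball is at most
$$\Gamma^{66d}\varepsilon^{N-d}=\Gamma^{-66(N-d)}\le\Gamma^{-66}.$$
Substituting $\varepsilon$ into the degree bound $\Gamma^{384}\varepsilon^{-4}$ and the margin $\varepsilon^2\Gamma^{-188}$ gives the stated bounds. ∎

## IV. Free Final Time

Now suppose that $f$ and $g$ do not depend on $t$, and cut them off as in Remark 1. Let $O=\operatorname{int}X_T$. In this section a trajectory *succeeds* if it reaches $O$ in finite time without leaving $\operatorname{int}X$. The laws of Section III depend on a clock, so time-invariant laws need a different argument.

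**Theorem 2.** *Let $K$ be a compact set of states, from each of which some measurable input succeeds. There are $n+1$ time-invariant polynomial laws, mapping $X$ into $U$, such that from every point of $K$ at least one of them succeeds.*

*Proof.* We construct ordered patches, put the grazing trajectories of $n+1$ copies in general position, and then smooth.

**Step 1: patches.** We construct inputs $u_1,\dots,u_M\in U$ and smooth functions $w_1,\dots,w_M\ge0$ with compact support in $\operatorname{int}X$. Writing $F_j=F(\cdot,u_j)$, they will satisfy:

- (i) $K\subset O\cup\bigcup_j\{w_j>2\}$.
- (ii) If $x\notin O$ and $w_i(x)\le2$ for all $i>j$, then $\nabla w_j(x)\cdot F_j(x)\ge w_j(x)$.

Let $y_0\in K\setminus O$. By approximation, some piecewise constant input $u_1,\dots,u_p$ succeeds from $y_0$. Let its arcs end at $y_1,\dots,y_p$, with $y_p\in O$. We define $w_j$ by downward induction on $j$.

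Let $\phi_s$ be the flow of $F_j$, with $\phi_\tau(y_{j-1})=y_j$ and $\tau>0$. Choose a smooth bump $\psi\ge0$ that is positive at $y_j$. Take its support inside $O$ if $j=p$, and inside $\{w_{j+1}>2\}$ otherwise. Put
$$w_j(x)=\int_0^\tau e^{-s}\psi(\phi_s(x))\,ds .$$
If the support of $\psi$ is small, that of $w_j$ lies in $\operatorname{int}X$. Scale $\psi$ so that $w_j(y_{j-1})>2$. Integration by parts gives $\nabla w_j\cdot F_j\ge w_j-\psi$, which implies (ii).

By compactness, finitely many such chains give (i). Listing them one after another preserves (ii).

**Step 2: ideal trajectories.** Fix $u_0\in U$ and put $H=1+\sum_j\log\max w_j$. Given a state $x$ and thresholds $\theta\in(1,2)^M$, we define curves $z_0,\dots,z_M$ on $[0,H]$. The curve $z_0$ follows $F(\cdot,u_0)$ from $x$. Let $\tau_j$ be the first time at which $w_j(z_{j-1}(t))\ge\theta_j$, or $\infty$ if there is none. The curve $z_j$ agrees with $z_{j-1}$ until $\tau_j$ and follows $F_j$ afterwards.

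Let $x\in K\setminus O$, and put $z=z_M$ and $j(t)=\max\{j:\tau_j\le t\}$. By (i), $j(0)$ is defined. By construction, $z$ follows $F_{j(t)}$, and $w_i(z(t))<\theta_i$ for all $i>j(t)$. As long as $z$ has not entered $O$, property (ii) therefore gives
$$w_j(z(t))\ge\theta_je^{t-\tau_j},\qquad j=j(t). \tag{12}$$
Each index is thus in use for time at most $\log\max w_j$. Hence $t^*=\inf\{t:z(t)\in O\}$ is at most $H-1$. On $[0,t^*]$ the curve $z$ lies in $\operatorname{int}X\setminus O$.

**Step 3: general position.** Inductively, call $(x,\theta)$ *$j$-singular* if it is not $i$-singular for any $i<j$, and $w_j(z_{j-1}(t))=\theta_j$ at some $t\in[0,H]$ for which either

- $t\in\{0,H,\tau_1,\dots,\tau_{j-1}\}$, or
- the time derivative of $w_j(z_{j-1}(t))$ vanishes.

Let $\Omega_j$ be the set of pairs that are not $i$-singular for any $i\le j$. Call the pairs in $\Omega_M$ *regular*.

We claim that $\Omega_j$ is open, and that locally on it each $\tau_i$ with $i\le j$ is identically $0$, identically $\infty$, or smooth with values in $(0,H)$. Times of the last kind are distinct. Indeed, at a point of $\Omega_j$ the function $w_j\circ z_{j-1}$ meets $\theta_j$ only transversally, away from its endpoints and breakpoints. The claim follows by induction from the implicit function theorem.

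Fix $\theta_1,\dots,\theta_{j-1}$. Locally on $\Omega_{j-1}$, the function $w_j\circ z_{j-1}$ consists of finitely many pieces, each the restriction of a smooth function of $(x,t)$. Its values at endpoints and breakpoints are smooth functions of $x$, which we regard as constant in $t$. We obtain a countable family of smooth functions $\chi$ on open subsets of $\mathbb R^{n+1}$, depending only on $\theta_1,\dots,\theta_{j-1}$. Every $j$-singular pair satisfies
$$\chi(x,t)=\theta_j,\qquad\partial_t\chi(x,t)=0$$
for some $\chi$ in the family and some $t$.

Now take $n+1$ threshold vectors $\theta^0,\dots,\theta^n$ and indices $j_0,\dots,j_n$. Suppose that one state $x$ makes $(x,\theta^\ell)$ $j_\ell$-singular for every $\ell$. Hold fixed all thresholds except $(\theta^0_{j_0},\dots,\theta^n_{j_n})$. This vector is then a value of one of countably many smooth maps
$$(x,s_0,\dots,s_n)\mapsto\big(\chi_0(x,s_0),\dots,\chi_n(x,s_n)\big)\in\mathbb R^{n+1},$$
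taken at a point where all derivatives in $s_0,\dots,s_n$ vanish. The rank there is at most $n$, so the value is critical. By Sard's theorem, the critical values of a $C^\infty$ map form a null set.

The set of such $(\theta^0,\dots,\theta^n)$ is measurable, being a projection of a locally closed set. By Fubini's theorem it is null. There are finitely many choices of indices. We may therefore fix $\theta^0,\dots,\theta^n$ so that every state is regular for at least one of them.

**Step 4: smoothing.** For a threshold vector $\theta$ and $\delta>0$, let
$$\beta_j=\min\{1,\max\{0,(w_j-\theta_j)/\delta\}\}.$$
Define $u^{(0)}=u_0$ and $u^{(j)}=(1-\beta_j)u^{(j-1)}+\beta_ju_j$. The law $u_{\theta,\delta}=u^{(M)}$ is Lipschitz and takes values in $U$. We claim that the $n+1$ laws $u_{\theta^\ell,\delta}$ cover $K$ when $\delta$ is small.

Otherwise there are $\delta_k\to0$ and $x_k\in K$ from which all of them fail. Passing to a subsequence, $x_k\to x\in K\setminus O$. Choose $\theta=\theta^\ell$ so that $(x,\theta)$ is regular. Along a further subsequence, the trajectories $y_k$ of $u_{\theta,\delta_k}$ from $x_k$ converge uniformly on $[0,H]$ to a curve $y$.

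Let $[0,s]$ be the maximal initial interval on which $y=z$. Suppose that $s\le t^*$, and put $j=j(s)$. On a fixed neighborhood of $z(s)$ we have $\beta_i=0$ for all $i>j$. By (12), there are two cases.

If $w_j(z(s))>\theta_j$, the law equals $u_j$ near $z(s)$ for large $k$. Then $y=z$ beyond $s$, a contradiction.

If $w_j(z(s))=\theta_j$, then $s=\tau_j$. By regularity, $s>0$ and no other $\tau_{i'}$ equals $s$. Let $i$ be the index in use just before $s$. Then $w_i(z(s))>\theta_i$ by (12), while $w_{i'}(z(s))<\theta_{i'}$ for $i<i'<j$. Near $z(s)$, the closed loop field is therefore a convex combination of $F_i$ and $F_j$ for large $k$.

At $z(s)$ we have $\nabla w_j\cdot F_i>0$ by regularity, and $\nabla w_j\cdot F_j>0$ by (ii). So $w_j(y_k(t))$ increases at a uniform positive rate on a fixed interval after $s$. On that interval $w_j(y(t))>\theta_j$, and hence $y$ follows $F_j$. Again $y=z$ beyond $s$, a contradiction.

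Thus $s>t^*$. The curve $y$ reaches $O$ within $\operatorname{int}X$, and so does $y_k$ for large $k$. This proves the claim.

Finally, success under a Lipschitz law persists under small changes of the initial state and small uniform changes of the law. Since $K$ is compact, we may replace each law by a Bernstein polynomial of high degree on a cube containing $X$. These polynomials take values in $U$ on that cube. ∎

## V. Numerical Implementation

We return to the fixed horizon. Suppose that $U$ is a box and that $f,g$ are polynomial on $[0,1]\times Q_0$ for a box $Q_0\supset X$. We approximate $W$ by sums-of-squares programs. They are of the type that arises as the dual of an occupation measure relaxation [6], [18].

### A. Approximating Problems

For a box $E=\prod_i[a_i,b_i]$, let $\Sigma_k(E)$ consist of the polynomials
$$s_0+\sum_is_i\,(b_i-y_i)(y_i-a_i),$$
where the $s_i$ are sums of squares and each term has degree at most $2k$. By Putinar's theorem [19], every polynomial that is strictly positive on $E$ belongs to $\Sigma_k(E)$ for large $k$.

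For one draw of the variables $Z_{j,c}$, define the following SDP over polynomials $v_1,\dots,v_J$ of degree at most $2k$, with $v_{J+1}=0$:
$$
\begin{aligned}
\sup\quad&\sum_j\int_{I_j\times Q_0}v_j\,dt\,dx&&(D_k)\\
\text{s.t.}\quad&\partial_tv_j+\nabla v_j\cdot F+\tfrac12|u|^2\in\Sigma_k(\bar I_j\times Q_0\times U)&&\forall j,\\
&\Gamma^2-v_j\in\Sigma_k(\bar I_j\times Q_0)&&\forall j,\\
&q_{j,c}+v_{j+1}(t_j,\cdot)-v_j(t_j,\cdot)\in\Sigma_k(Q_0)&&\forall j,\ c\in\mathcal C.
\end{aligned}
$$
Take a feasible point within $1/k$ of the supremum. Let $W_k$ equal $v_j$ on $I_j\times Q_0$, and $\Gamma^2$ outside $Q_0$. Let $u_k$ be the law obtained from (8) and (11) with $W_k$ in place of $W$.

### B. Convergence of Approximating Problems

**Theorem 3.** *Under the assumptions of this section and of Theorem 1, take $\varepsilon$ as in the proof of Theorem 1 and form $D_k$ for $N$ independent draws. With probability at least $1-\Gamma^{-66}$, the resulting $N$ laws satisfy the conclusion of Theorem 1 for all sufficiently large $k$.*

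*Proof.* Fix a draw. We first show that every feasible point has $v_j\le W$ on $I_j\times Q_0$. If $V(t,x)\ge\Gamma^2$, this is the second constraint. Otherwise an optimal trajectory stays in $X$ by Lemma 1(c). Integrating the first constraint along it, and using the third at the sample times, gives $v_j(t,x)\le V(t,x)$.

Conversely, let $W^j$ be the Lipschitz extension of $W|_{I_j\times\mathbb R^n}$ to $\bar I_j\times\mathbb R^n$, and let $W^{J+1}=0$. Dynamic programming and the nonnegativity of the costs give
$$\partial_tW^j+\nabla W^j\cdot F+\tfrac12|u|^2\ge0\ \text{ a.e., for all }u\in U,$$
$$W^j(t_j,\cdot)\le q_{j,c}+W^{j+1}(t_j,\cdot).$$
Dilate time slightly about the midpoint of $I_j$, mollify, and approximate in $C^1$ by a polynomial. The derivatives of $W^j$ are bounded and $F$ is uniformly continuous on compact sets. So for any $\alpha>0$ this produces polynomials $\tilde v_j$ that are within $\alpha$ of $W^j$ on $\bar I_j\times Q_0$ and violate the differential inequality there by at most $\alpha$. Put
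$$v_j=\tilde v_j-2\alpha(1-t)-3\alpha(J+1-j).$$
All the expressions constrained in $D_k$ are now strictly positive on their boxes. By Putinar's theorem this point is feasible for large $k$.

Since $\alpha$ is arbitrary, the optimal values converge to $\int_{[0,1]\times Q_0}W$. As $W_k\le W$, it follows that $W_k-W\to0$ in $L^1$. The map (8) is continuous in $L^1$, and the random point in (11) has a uniformly bounded density. Hence $u_k\to u$ uniformly on $[0,1]\times Q$. The last sentence of Proposition 1, used in the proof of Theorem 1, gives the result. ∎

## VI. Examples

### A. A System That Needs $n+1$ Controllers

Consider $\dot x=x+u$, with
$$U=[-1,1]^n,\qquad X=[-8,8]^n,\qquad X_T=\{x\in X:\ x_i^2\ge9/4\ \ \forall i\}.$$
Let $K=[-2,2]^n$.

**Theorem 4.** *For this system $K\subset\mathcal X_{1/5}$. Consider $U$-valued controllers whose trajectories depend continuously on the initial state. They may be time-varying or dynamic. Any library of such controllers that steers all of $K$ to $X_T$ has at least $n+1$ members, for both fixed and free final time.*

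*Proof.* Take $u_i=1$ if $x_i(0)\ge0$, and $u_i=-1$ otherwise. Then $|x_i(t)|=(|x_i(0)|+1)e^t-1$. This is below $7.2$ on $[0,1]$ and above $1.7$ at $t=1$. Hence $K\subset\mathcal X_{1/5}$.

For a controller $\ell$ and $\sigma\in\{-1,1\}^n$, let $O_{\ell,\sigma}$ be the set of states in $K$ whose trajectory at some time satisfies $\sigma_ix_i>1$ for all $i$. These sets are relatively open and cover $K$.

The regions $\{x_i>1\}$ and $\{x_i<-1\}$ are forward invariant under every input. So for fixed $\ell$ the sets $O_{\ell,\sigma}$ are disjoint, and none of them meets two opposite faces of $K$.

Lebesgue's covering theorem [20] states that if no member of a finite open cover of an $n$-cube meets two opposite faces, then some point lies in $n+1$ members. Here these members must belong to different controllers. ∎

The theorem applies to polynomial laws that are $U$-valued on $X$, since we may saturate them outside $X$.

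### B. Open Loop Plans That Cannot Be Merged

Let $\dot x_1=u\in[-1,1]$ and $\dot x_2=0$, with $X=[-2,2]^2$ and
$$X_T=\big([\tfrac12,2]\times[-\tfrac12,2]\big)\cup\big([-2,-\tfrac12]\times[-2,\tfrac12]\big).$$
The input $u=1$ steers $K_+=\{0\}\times[0,1]$ with positive clearance. The input $u=-1$ does the same for the disjoint segment $K_-=\{\frac14\}\times[-1,0]$. One continuous open loop planner therefore covers both segments.

No single Lipschitz feedback does. By connectedness, it would send all of $K_+$ to the right component of $X_T$ and all of $K_-$ to the left component. The trajectories from $(0,0)$ and $(\frac14,0)$ would then cross, contradicting uniqueness.

### C. Saturated Affine Controllers

Let $\dot x=u\in[-1,1]$ and $X=[-1,M+1]$, for an integer $M\ge2$. Let $X_T$ consist of the points within $1/M$ of $\{0,1,\dots,M\}$. Then $[0,M]\subset\mathcal X_{1/M}$, and $X_T$ has length at most $3$.

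Consider a law $\Pi_U(a(t)x+b(t))$ with bounded measurable coefficients, such as a saturated time-varying LQR controller. Its total variation in $x$ is at most $2$. Its flow therefore changes the length of a finite union of intervals at rate at most $2$, so its BRS has length at most $5$. Covering $[0,M]$ requires at least $M/5$ such laws. By Theorem 1, two polynomial laws suffice for every $M$.

## VII. Conclusion

For smooth control-affine systems with compact convex input sets, the worst-case number of polynomial feedback laws needed to cover the BRS with a given clearance is exactly $n+1$. This gives a precise form to the reduction in library size anticipated in [6]. More obstacles, longer horizons and smaller clearances may raise the degree of the laws, but they never require more than $n+1$ of them.

The quantitative bounds are theoretical. The exponents are large and have not been optimized. The programs $D_k$ have exponentially many constraints in $n$, and we have not bounded the order $k$. We also leave open whether exactly $n+1$ laws can always have degree bounded by an absolute power of $\Gamma$, as $2n$ laws can.
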